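# Group Diffusion with Persistent Thresholds: The Best Approximation Factor Is d + 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Advertising to a group converts some of its members, who then spread the innovation through a social network. In the fine-grained group diffusion model (FGD) of Eftekhar, Ganjali and Koudas, the converted members are those with the lowest acceptance thresholds. If people keep these thresholds during the cascade, the advertisement leaves behind the members whom friends find hardest to convince.

In this paper, we determine how this effect changes the problem of choosing the $l$ most influential groups. We consider linear threshold diffusion on directed networks, with independent uniform thresholds that persist, and with each individual in at most $d$ groups. We (1) show that the final influence is not submodular, and that the greedy algorithm can obtain less than $7/l$ of the optimum even for disjoint groups, (2) prove that approximation within $d+1-\epsilon$ is NP-hard for every fixed $d\ge1$ and $\epsilon>0$, and (3) give a randomized polynomial-time algorithm that obtains $(1-\epsilon)/(d+1)$ of the optimum in expectation on every network. Finally, we (4) show that for disjoint groups the guarantee extends to any known, efficiently computable dependence between a person's thresholds for advertising and for peers.

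**Keywords**

Influential Groups, Group Diffusion, Threshold Model, Hardness of Approximation

## 1. INTRODUCTION

Influence maximization asks where a campaign should start so that word of mouth carries it as far as possible [10]. Eftekhar, Ganjali and Koudas [7] observed that campaigns usually buy access to groups, such as the readers of a newspaper. In their FGD model, a budget is divided among $l$ chosen groups and then among the members of each. Every individual has one inherent random threshold. Those whose exposure exceeds it are the first adopters, and a threshold cascade follows.

This description raises a question: *what happens to the threshold of a person who sees the advertisement and is not convinced?* There are three natural answers.

**(1) The threshold is redrawn.** Resisting the advertisement says nothing about resisting friends. This is the marketing model of Kempe, Kleinberg and Tardos [10].

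**(2) The threshold is lowered.** The exposure is added to the later influence of friends. This is the partial incentive model of Demaine et al. [6].

**(3) The threshold persists.** The advertisement has no lasting effect, and friends must overcome the same threshold on their own.

The three are treated as one in [7]. Its description in terms of a single inherent threshold suggests (3), its submodularity argument applies to (1), and the auxiliary network that it offers as an equivalent representation is (2). Under (1) and (2) the final influence is submodular, so greedy selection obtains $1-1/e$ of the optimum however the groups overlap. Answer (3) behaves differently.

**Example 1.** Individuals $u_1$ and $u_2$ each influence $v$ with weight $1/2$. Each of the three forms a group alone, and a targeted individual receives exposure $1/2$. If $u_1$ and $v$ are targeted, then $v$ adopts with probability $5/8$, $3/4$ and $1/2$ under (1), (2) and (3), respectively. Under (3), a targeted $v$ who resists the advertisement has a threshold above $1/2$ and needs *both* friends. The expected numbers of adopters for $\{v\}$, $\{v,u_1\}$, $\{v,u_2\}$ and $\{v,u_1,u_2\}$ are therefore $1/2$, $1$, $1$ and $13/8$. Targeting $u_1$ raises the marginal value of $u_2$ from $1/2$ to $5/8$.

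Small departures from submodularity often make influence maximization inapproximable within polynomial factors [11, 18]. We show that here the loss is governed by one parameter already present in [7], the maximum number $d$ of groups to which an individual belongs. Unless NP = RP, the best polynomial-time approximation factor is $d+1$, up to an arbitrarily small error. It is 2 for disjoint groups, and 4 for the overlap $d=3$ used in the experiments of [7].

**Contributions and overview.** We define FGD with persistent thresholds and show that the greedy algorithm *topfgd* of [7] can lose a factor linear in $l$, even on disjoint groups (Section 3). Thus Theorem 2 and Corollary 1 of [7] hold under answers (1) and (2) and fail under (3).

We then prove that, for each fixed $d$, every constant factor below $d+1$ is NP-hard to achieve. This holds on acyclic networks with groups of equal size (Section 4).

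Finally, we present a randomized algorithm, *topcredit*, that matches this bound in expectation on all networks, including those with cycles (Section 5). It evaluates a group by the adoptions that can be traced back to it, which may far exceed its marginal value. Our results concern the worst case, and we report no experiments.

## 2. BACKGROUND

**Diffusion models with advertising.** Kempe et al. [10] proved submodularity for the linear threshold model, and Mossel and Roch [14] extended it to all monotone submodular activation functions. The greedy bound then follows from [15]. Marketing strategies that create first adopters independently of the later cascade were studied in [10] and made scalable by Chen, Wu and Yu [5]. Demaine et al. [6] treated additive incentives, and Alon et al. [1] studied budgets for advertising channels without a subsequent cascade. None of these results covers persistent thresholds. The closest work is [7], which itself remarks that it has no FGD guarantee for overlapping groups. We know of no earlier valid constant-factor guarantee for persistent thresholds, even when $d=1$.

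**Hardness of the most influential set problem.** Seeding individuals in the linear threshold model is APX-hard, even on acyclic networks [12]. Li et al. [11] and Schoenebeck and Tao [18] proved polynomial-factor hardness for activation functions close to submodular ones. Our reduction starts from label cover [3, 16]. It borrows partitions of the label set and agreement tests among several provers from Feige [8]. It also adds a sampling property to the constraint graph, in the spirit of fortification [13].

**Algorithmic tools.** Goyal, Lu and Lakshmanan [9] expanded linear threshold influence over simple paths, and our Lemma 3 adapts that expansion. Our algorithm follows a known scheme from game theory. If individual payoffs sum to at most the welfare and deviations are sufficiently profitable, then equilibria [19] and no-regret play [4, 17] are approximately optimal. We implement the scheme with multiplicative weights [2]. The new ingredients are the payoffs and the inequality that they satisfy (Theorem 3).

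## 3. FGD WITH PERSISTENT THRESHOLDS

### 3.1 Modeling

The network is a directed graph $(V,E)$ on $n$ individuals, without loops. Its nonnegative weights satisfy $\sum_u w_{uv}\le1$ for each $v$, and we write $w_v(A)=\sum_{u\in A}w_{uv}$. We are given a family $M$ of $m\ge2$ nonempty groups, and each individual belongs to at most $d$ of them.

As in [7], a budget $C$ is split equally among $l$ groups, where $1\le l\le m$. Let $x$ be the cost of convincing one person and $\beta_g$ the escalation factor of group $g$. Targeting $g$ exposes each member at the *level* $q_g=\min\{1,\beta_gC/(l\,x\,|g|)\}>0$. With these levels fixed, any $S\subseteq M$ produces the exposures
$$a^S_v=\min\Big\{1,\sum_{g\in S:\,v\in g}q_g\Big\}.$$

The thresholds $\theta_v$ are independent and uniform on $(0,1]$. Under an exposure vector $c\in[0,1]^V$, the first adopters are the individuals with $\theta_v\le c_v$. Afterwards, $v$ joins the active set $A$ as soon as $\theta_v\le w_v(A)$.

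For $H\subseteq V$, let $A_H(c)$ be the final active set when the process runs on $H$ alone, with the same weights and thresholds. Call $A\subseteq H$ *closed* if it contains every $v\in H$ with $\theta_v\le\max\{c_v,w_v(A)\}$. Then $A_H(c)$ is the smallest closed set, and it is nondecreasing in both $c$ and $H$. The final influence is $F(c)=\mathbb E|A_V(c)|$, and we abbreviate $F(a^S)$ to $F(S)$. We write $S+g$ for $S\cup\{g\}$, $H-z$ for $H\setminus\{z\}$, and $y_+$ for $\max\{y,0\}$.

**Table 1: Main notation**

| Notation | Description |
|---|---|
| $n$, $m$, $l$ | Numbers of individuals, groups and targeted groups |
| $d$ | Maximum number of groups containing one individual |
| $q_g$ | Exposure that $g$ gives each member |
| $a^S$, $b^S$ | Total exposure, and largest single exposure, from $S$ |
| $A_H(c)$ | Final active set within $H$ under exposures $c$ |
| $F$ | Final influence |

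### 3.2 The Most Influential Groups under Persistent Thresholds

**Problem 1.** Find $S\subseteq M$ with $|S|=l$ that maximizes $F(S)$.

We denote the maximum by OPT. A set $S$ is *within a factor* $\gamma$ if $F(S)\ge\mathrm{OPT}/\gamma$.

Our negative results use two structures. The first is a directed path with unit weights and no other incoming edges. If $N$ of its individuals have exposure $q$ and the rest have none, its last individual adopts with probability $1-(1-q)^N$. Thus small exposures nearly add up along a path.

The second is a sequence of wide layers, where only the largest exposure matters. Say that $L$ *feeds* $L'$ if the in-neighbors of each member of $L'$ are exactly the members of $L$, each with weight $1/|L|$. An *audience* of $L$ is a set fed by $L$ whose members have no groups and no outgoing edges. It has the same expected active fraction as $L$.

**Lemma 1.** *In an acyclic network, let $L_0,\dots,L_r$ be disjoint sets of at least $W$ individuals each. For $j\ge1$, suppose that $L_{j-1}$ feeds $L_j$ and that all members of $L_j$ have exposure $\alpha_j$. Suppose also that the members of $L_0$ adopt independently. If $X_j$ is the active fraction of $L_j$ and $\mu=\mathbb EX_0$, then*
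$$\mathbb E\,\big|X_r-\max\{\mu,\alpha_1,\dots,\alpha_r\}\big|\le (r+1)/\sqrt W.$$

**Proof.** We have $\mathbb E|X_0-\mu|\le\sqrt{\operatorname{Var}X_0}\le1/\sqrt W$. Given the earlier layers, the members of $L_j$ adopt independently with probability $\max\{\alpha_j,X_{j-1}\}$. Hence $\mathbb E|X_j-\max\{\alpha_j,X_{j-1}\}|\le1/\sqrt W$. Taking a maximum with a constant is 1-Lipschitz, so the total error is at most the sum of these errors. ∎

The algorithm *topfgd* starts from the empty set and adds a group of largest marginal influence $l$ times.

**Theorem 1.** *For every $l\ge3$ there is an acyclic instance with disjoint groups of equal size on which topfgd, using exact values of $F$, obtains less than $(7/l)\,\mathrm{OPT}$.*

**Proof.** Every group has size $W$ and level $1/l$. Take $W$ disjoint unit-weight paths of $l$ individuals each. For each position, the individuals in that position form a *path group*. Let $L_0$ consist of the $W$ path ends and $W$ further individuals with no groups or incoming edges. The set $L_0$ feeds a group $g_0$, which has an audience of size $lW^2$. Add $l-1$ *decoy* groups with no incoming edges, each with an audience of size $W^2$.

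Suppose that $S$ contains $k$ path groups and $j$ decoys. There are $O(lW)$ individuals outside the audiences, so Lemma 1 gives, as $W\to\infty$,
$$\frac{F(S)}{W^2}=\max\Big\{\mathbf 1[g_0\in S],\ \frac l2\big(1-(1-1/l)^k\big)\Big\}+\frac jl+o(1).$$
For large $W$, greedy first takes $g_0$. After that, a first path group adds $o(1)$ and a decoy adds $1/l+o(1)$. Greedy therefore takes all the decoys and ends below $2W^2$. The $l$ path groups give more than $0.31\,lW^2$, since $(1-1/e)/2>0.31$. ∎

## 4. HARDNESS OF IDENTIFYING INFLUENTIAL GROUPS

### 4.1 Label Cover

A label cover instance consists of a biregular bipartite multigraph $(U,I,\mathcal E)$, alphabets $\Sigma$ and $\Lambda$, and a map $\pi_e:\Sigma\to\Lambda$ for each edge $e=(u_e,i_e)$. Labelings $\sigma:U\to\Sigma$ and $\tau:I\to\Lambda$ *satisfy* $e$ if $\pi_e(\sigma(u_e))=\tau(i_e)$. Let $\mathcal E(i)$ be the set of edges at $i$. All random choices in this section are uniform.

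We use the following theorem [3, 16], in the regular form given by [8]. For each $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish *satisfiable* instances, where some labeling satisfies all edges, from *$\delta$-sound* instances, where every labeling satisfies at most a $\delta$ fraction.

**Lemma 2.** *For every $\delta>0$ and integer $t\ge2$, this problem remains NP-hard, with fixed alphabets, on instances with the following properties.*

*(a) For every $h:U\to\mathbb R$, the function $\bar h(i)=\mathbb E_{e\in\mathcal E(i)}h(u_e)$ satisfies $\operatorname{Var}\bar h\le(\operatorname{Var}h)/t$.*

*(b) Two independent edges at any $i\in I$ have the same endpoint in $U$ with probability at most $1/t$.*

**Proof.** Start from an instance with left side $U_0$ and left alphabet $\Sigma_0$. We may assume $|U_0|\ge2$. Put $U=U_0^t$ and $\Sigma=\Sigma_0^t$. For each $u\in U$, each $k\in[t]$ and each old edge $e$ at $u_k$, join $u$ to $i_e$ with the map $\sigma\mapsto\pi_e(\sigma_k)$. The new instance is biregular, and satisfying labelings extend coordinatewise.

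Conversely, fix a new labeling. For each $k$ and each choice of the other $t-1$ coordinates, the map $u_k\mapsto\sigma(u)_k$ labels $U_0$. The new satisfied fraction is the average of the fractions satisfied by these old labelings, so soundness is preserved.

A random new edge at $i$ is obtained by choosing $k$, an old edge at $i$, and the other $t-1$ coordinates independently. This gives (b), as $|U_0|^{1-t}\le1/t$. For (a), let $h_k=\mathbb E[h\mid u_k]$. Jensen's inequality and biregularity give $\operatorname{Var}\bar h\le\frac1t\sum_k\operatorname{Var}h_k$. The functions $h_k-\mathbb Eh$ are projections of $h-\mathbb Eh$ onto mutually orthogonal subspaces, so $\sum_k\operatorname{Var}h_k\le\operatorname{Var}h$. ∎

### 4.2 The Reduction

Each gadget below computes the maximum of a quantity $\mu$, produced by paths, and a quantity $\nu$, produced by layers. A satisfying labeling makes $\nu$ about $dq$ almost everywhere. It also concentrates $\mu$, whose mean is about $q$, on a few gadgets, so the two contributions add. In a sound instance, neither quantity can be made to exceed $q$ by much on average.

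**Theorem 2.** *For every fixed $d\ge1$ and $\epsilon\in(0,1)$, it is NP-hard to approximate Problem 1 within $d+1-\epsilon$. A randomized polynomial-time algorithm achieving this factor in expectation would imply NP = RP. Both statements hold for acyclic networks whose groups have equal sizes and equal escalation factors.*

**Proof.** Fix a large integer $K\ge\max\{d,4\}$ and put $q=K^{-2}$. Take an instance from Lemma 2 with $t=K^7$ and $\delta=K^{-12}$.

*Construction.* Create a group $g(u,\sigma)$ of level $q$ for each $(u,\sigma)\in U\times\Sigma$, and let $l=|U|$. Let $\Gamma$ be the set of tuples
$$(i,\varphi,i',e_1,\dots,e_d),\qquad i,i'\in I,\quad\varphi:\Lambda\to[K],\quad e_1,\dots,e_d\in\mathcal E(i').$$
Each tuple receives a separate gadget with three parts.

1. *Paths.* For each $(f_1,\dots,f_K)\in\mathcal E(i)^K$, create $W$ disjoint unit-weight paths. Each starts with an individual in no group. It then has one individual for each $(k,\sigma)\in[K]\times\Sigma$ with $\varphi(\pi_{f_k}(\sigma))=1$, and this individual belongs only to $g(u_{f_k},\sigma)$. The ends of all these paths form $L_0$.
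2. *Layers.* For each $(\sigma_1,\dots,\sigma_d)$ with $\pi_{e_1}(\sigma_1)=\dots=\pi_{e_d}(\sigma_d)$, create a layer of $W$ individuals who belong to the groups $g(u_{e_j},\sigma_j)$, $j\in[d]$. Order these layers arbitrarily after $L_0$, each feeding the next.
3. *Audience.* The last layer, which may be $L_0$, has an audience of size $Z$.

Pad the groups with isolated individuals to a common positive size, and choose the budget so that the level is $q$. Nobody belongs to more than $d$ groups.

Fix a set $S$ of groups. In a given gadget, let $\mu$ be the expected active fraction of $L_0$. Let $\nu$ be the largest exposure of a later layer, or 0 if there is none. Define
$$\operatorname{val}(S)=\mathbb E_\Gamma\max\{\mu,\nu\}.$$
Take $W=((|\Sigma|^d+1)K/q)^2$, and let $Z$ be $K/q$ times the total number of individuals outside audiences. By Lemma 1,
$$\Big|\frac{F(S)}{Z|\Gamma|}-\operatorname{val}(S)\Big|\le\frac{2q}K.\tag{1}$$
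The construction has polynomial size, and $\operatorname{val}(S)$ can be computed exactly in polynomial time.

*Satisfiable instances.* Let $(\sigma,\tau)$ satisfy all edges, and take $S=\{g(u,\sigma(u)):u\in U\}$. With probability $1/K$ we have $\varphi(\tau(i))=1$. Every path of the gadget then has exactly $K$ exposed individuals, so
$$\mu=1-(1-q)^K\ge Kq-K^2q^2/2=(K-\tfrac12)q.$$
Independently of this event, the vertices $u_{e_1},\dots,u_{e_d}$ are distinct with probability at least $1-d^2/t\ge1-1/K$. In that case $\nu=dq$. Therefore
$$\operatorname{val}(S)\ge\tfrac1K(K-\tfrac12)q+(1-\tfrac1K)^2dq\ge(1-\tfrac2K)(d+1)q.\tag{2}$$

*Sound instances.* Let $|S|=l$ and $S_u=\{\sigma:g(u,\sigma)\in S\}$. Call $u$ *heavy* if $|S_u|>K^4$. The lists $S_u$ have average size 1, so at most a $K^{-4}$ fraction of $U$ is heavy. Put $\tilde S_u=\emptyset$ for heavy $u$ and $\tilde S_u=S_u$ otherwise. For $e,f\in\mathcal E(i)$, let
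$$\operatorname{coll}(e,f)=\big|\{(\sigma,\sigma')\in\tilde S_{u_e}\times\tilde S_{u_f}:\pi_e(\sigma)=\pi_f(\sigma')\}\big|.$$

Consider the following random labeling. Each $u$ takes a random member of $\tilde S_u$. Independently, each $i$ chooses $f\in\mathcal E(i)$ and $\sigma'\in\tilde S_{u_f}$, and takes the label $\pi_f(\sigma')$. Empty lists give arbitrary labels. An edge $e$ is satisfied with probability at least $K^{-8}\,\mathbb E_f\operatorname{coll}(e,f)$. Soundness gives
$$\mathbb E_i\,\mathbb E_{e,f\in\mathcal E(i)}\operatorname{coll}(e,f)\le K^8\delta=K^{-4}.\tag{3}$$

We first bound $\nu$. If $\nu>q$, some layer lies in two targeted groups. Then some $u_{e_j}$ is heavy, or $\operatorname{coll}(e_j,e_{j'})\ge1$ for some $j<j'$. By (3), this has probability at most $(d+\binom d2)K^{-4}\le d^2K^{-4}$. Since $\nu\le dq$,
$$\mathbb E(\nu-q)_+\le d^3K^{-4}q\le q/K.\tag{4}$$

To bound $\mu$, define
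$$\rho_i(\lambda)=\mathbb E_{f\in\mathcal E(i)}\big|\tilde S_{u_f}\cap\pi_f^{-1}(\lambda)\big|,\qquad D=K\sum_{\lambda\in\Lambda:\,\varphi(\lambda)=1}\rho_i(\lambda).$$
Let $\chi$ be the fraction of tuples in $\mathcal E(i)^K$ that have a heavy endpoint. Applying $1-(1-q)^N\le qN$ to the paths of all other tuples gives $\mu\le\chi+qD$. Moreover, $\mathbb E\chi\le K\cdot K^{-4}=q/K$.

Put $h(u)=|\tilde S_u|$, so that $\mathbb Eh\le1$ and $\operatorname{Var}h\le\mathbb Eh^2\le K^4$. The values of $\varphi$ are independent, which gives
$$\mathbb E[D\mid i]=\bar h(i),\qquad\operatorname{Var}(D\mid i)\le K\sum_\lambda\rho_i(\lambda)^2=K\,\mathbb E_{e,f\in\mathcal E(i)}\operatorname{coll}(e,f).$$
Thus $\mathbb ED\le1$. By Lemma 2(a) and (3), $\operatorname{Var}D\le K^4/t+K^{-3}\le K^{-2}$. It follows that $\mathbb E(D-1)_+\le1/K$, and so $\mathbb E(\mu-q)_+\le2q/K$. Together with (4),
$$\operatorname{val}(S)\le q+\mathbb E(\mu-q)_++\mathbb E(\nu-q)_+\le(1+\tfrac3K)q.\tag{5}$$

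*The gap.* Choose $K$ so that $(d+1)(1-3/K)/(1+5/K)>d+1-\epsilon/2$. In a satisfiable instance, (1) and (2) give $\mathrm{OPT}\ge(1-3/K)(d+1)qZ|\Gamma|$. By (1), every set within a factor $d+1-\epsilon/2$ then violates (5). In a sound instance no set of size $l$ violates (5). Testing (5) on the output of an approximation algorithm therefore decides label cover.

Finally, $F(S)\le\mathrm{OPT}$ for every feasible $S$. Hence an algorithm with expected factor $d+1-\epsilon$ is within $d+1-\epsilon/2$ with probability bounded below by a positive constant, and the same test gives NP = RP. ∎

## 5. AN OPTIMAL APPROXIMATION ALGORITHM

In Theorem 1, a path group has almost no marginal value because $g_0$ already convinces the people whom it would reach. We now assign such adoptions to the upstream group. An advertisement is credited only for the amount by which it exceeds peer influence.

### 5.1 Credits

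For $z\in H$, let $Y(H,z,c)=w_z(A_{H-z}(c))$ be the influence on $z$ from the cascade run without $z$. It is independent of $\theta_z$ and nondecreasing in $c$. We have
$$z\in A_H(c)\iff\theta_z\le\max\{c_z,Y(H,z,c)\}.\tag{6}$$
Indeed, the inequality implies adoption because $A_{H-z}(c)\subseteq A_H(c)$. If it fails, then $A_{H-z}(c)$ is already closed in $H$.

A *charge* $J$ assigns a number $J(H,z)\ge0$ to each pair $z\in H\subseteq V$. Define recursively
$$\Phi_J(H,z)=J(H,z)+\sum_{u\in H-z}w_{uz}\,\Phi_J(H-z,u),\qquad\|J\|=\sum_{z\in V}\Phi_J(V,z).\tag{7}$$
Both quantities are additive and nondecreasing in $J$.

**Lemma 3.** *For the charge $J_c(H,z)=\mathbb E\,(c_z-Y(H,z,c))_+$, we have $F(c)=\|J_c\|$.*

**Proof.** By (6),
$$\Pr[z\in A_H(c)]=\mathbb E\max\{c_z,Y(H,z,c)\}=J_c(H,z)+\sum_{u\in H-z}w_{uz}\Pr[u\in A_{H-z}(c)].$$
This is the recursion (7). ∎

Let $b^S_v=\max\{q_g:g\in S,\ v\in g\}$, with an empty maximum equal to 0. Then $b^S\le a^S$, so $F(b^S)\le F(S)$. For a group $g$, define the random variables
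$$j_{g,S}(H,z)=\mathbf 1[z\in g]\,\Big(q_g-\max\{b_z^S,\ Y(H,z,b^{S+g})\}\Big)_+,\tag{8}$$
and let $\operatorname{credit}(g,S)=\|\mathbb E\,j_{g,S}\|$.

**Lemma 4.** *Let $g_1,\dots,g_l$ be groups, possibly with repetitions. Put $S=\{g_1,\dots,g_l\}$ and $S_{-i}=\{g_k:k\ne i\}$. Then $\sum_i\operatorname{credit}(g_i,S_{-i})\le F(b^S)$.*

**Proof.** Fix $H$, $z$ and the thresholds. The term $j_{g_i,S_{-i}}(H,z)$ can be positive only if $z\in g_i$ and $q_{g_i}>q_{g_k}$ for every $k\ne i$ with $z\in g_k$. At most one index $i$ has this property. Since $S_{-i}+g_i=S$, its term is at most $(b^S_z-Y(H,z,b^S))_+$. Take expectations and apply Lemma 3. ∎

### 5.2 Comparing Two Campaigns

We compare several cascades by running them with the same thresholds and conditioning on the final set of one that contains them all. Fix an exposure vector $c$ and abbreviate $A_H=A_H(c)$. For $z\in H$, put
$$B=A_{H-z},\qquad y=\max\{c_z,w_z(B)\}.$$
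For a nonnegative function $\psi$ of $B$, define a function of $A_H$ by
$$\mathcal T\psi=\mathbb E\big[\mathbf 1[z\in A_H]\,\psi/y\ \big|\ A_H\big].$$
When $y=0$ we have $z\notin A_H$, and the integrand is taken to be 0. The operator $\mathcal T$ depends on $(H,z)$ and is linear and monotone. By (6), $\Pr[z\in A_H\mid B]=y$. Hence
$$\mathcal Ty=\mathbf 1[z\in A_H],\qquad\mathbb E\,\mathcal T\psi\le\mathbb E\,\psi.\tag{9}$$

**Lemma 5.** *Let $0\le b\le c$ and $y_b=\mathbb E[\max\{b_z,Y(H,z,b)\}\mid B]$. Then $\Pr[z\in A_H(b)\mid A_H]=\mathcal Ty_b$.*

**Proof.** Fix a possible value $B_0$ of $B$, and let $O=(H-z)\setminus B_0$. The event $B=B_0$ is the intersection of two events:

- $A_{B_0}(c)=B_0$, which depends only on the thresholds in $B_0$;
- $\theta_u>\max\{c_u,w_u(B_0)\}$ for all $u\in O$, which depends only on the thresholds in $O$.

On this event $A_{H-z}(b)\subseteq B_0$, so $A_{H-z}(b)=A_{B_0}(b)$. Thus $\xi=\max\{b_z,Y(H,z,b)\}$ is determined by the thresholds in $B_0$, and $\xi\le y$.

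Now condition also on $A_H=A_0$, where $z\in A_0$. This adds two requirements: that $\theta_z\le y$, and that the process in $H$ continued from $B_0+z$ ends at $A_0$. The second depends only on the thresholds in $O$. So the thresholds in $B_0$ keep their conditional law, and $\theta_z$ is independent of them and uniform on $(0,y]$. By (6), $z\in A_H(b)$ exactly when $\theta_z\le\xi$, which has conditional probability $y_b/y$.

If $z\notin A_H$, then $z\notin A_H(b)$. We conclude that
$$\Pr[z\in A_H(b)\mid B,A_H]=\mathbf 1[z\in A_H]\,y_b/y.$$
Taking the expectation given $A_H$ proves the lemma. ∎

The next inequality replaces submodularity in our analysis.

**Theorem 3.** *If each individual belongs to at most $d$ groups, then for all $S,T\subseteq M$,*
$$F(T)\le d\,F(b^S)+\sum_{g\in T}\operatorname{credit}(g,S).$$

**Proof.** Use the notation above with $c=\max\{a^T,b^S\}$, taken coordinatewise. Then $b^S\le b^{S+g}\le c$ for every $g\in T$. For $z\in H$ and $g\in T$, define
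$$\alpha(H,z)=\Pr[z\in A_H(b^S)\mid A_H],\qquad\alpha_g(H,z)=\Pr[z\in A_H(b^{S+g})\mid A_H].$$
By recursion on $|H|$, define also the nonnegative function of $A_H$
$$\zeta_g(H,z)=\mathcal Ts_g,\qquad\text{where}\quad s_g=\mathbb E[j_{g,S}(H,z)\mid B]+\sum_{u\in H-z}w_{uz}\,\zeta_g(H-z,u).$$
This is well defined because each $\zeta_g(H-z,u)$ is a function of $A_{H-z}=B$.

We prove three statements by induction on $|H|$:

- (i) $\mathbb E\,\zeta_g(H,z)\le\Phi_{\mathbb Ej_{g,S}}(H,z)$;
- (ii) $\alpha_g(H,z)\le\alpha(H,z)+\zeta_g(H,z)$;
- (iii) $\mathbf 1[z\in A_H]\le d\,\alpha(H,z)+\sum_{g\in T}\zeta_g(H,z)$.

The argument covers $|H|=1$ as well, since all sums over $H-z$ are then empty. Statement (i) follows from (9), the induction hypothesis and (7).

For (ii), put $Y=Y(H,z,b^S)$ and $Y_g=Y(H,z,b^{S+g})$, so that $Y_g\ge Y$. By (8),
$$\max\{b^{S+g}_z,Y_g\}=\max\{b_z^S,Y_g\}+j_{g,S}(H,z)\le\max\{b_z^S,Y\}+(Y_g-Y)+j_{g,S}(H,z).$$
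The induction hypothesis gives
$$\mathbb E[Y_g-Y\mid B]=\sum_{u\in H-z}w_{uz}\,(\alpha_g-\alpha)(H-z,u)\le\sum_{u\in H-z}w_{uz}\,\zeta_g(H-z,u).$$
Write $y_0$ and $y_g$ for the functions $y_b$ of Lemma 5 with $b=b^S$ and $b=b^{S+g}$. The last two displays imply
$$y_g\le y_0+s_g.\tag{10}$$
Applying $\mathcal T$ and Lemma 5 proves (ii).

For (iii), let $N=d\,y_0+\sum_{g\in T}s_g$. We show that $N\ge y=\max\{w_z(B),b^S_z,a^T_z\}$. First, $y_0\ge\mathbb E[Y\mid B]$, so the induction hypothesis gives
$$N\ge\sum_{u\in H-z}w_{uz}\Big(d\,\alpha(H-z,u)+\sum_{g\in T}\zeta_g(H-z,u)\Big)\ge w_z(B).$$
Second, $N\ge y_0\ge b_z^S$. Third, every $g\in T$ that contains $z$ satisfies $q_g\le y_g\le y_0+s_g$ by (10). There are at most $d$ such groups, and summing over them gives $a_z^T\le N$. Thus $N\ge y$. Applying $\mathcal T$, with (9) and Lemma 5, proves (iii).

Finally, take $H=V$ in (iii), take expectations, and sum over $z$. By (i),
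$$F(c)\le dF(b^S)+\sum_{g\in T}\operatorname{credit}(g,S).$$
Since $a^T\le c$, we have $F(T)\le F(c)$. ∎

### 5.3 Identifying the Most Influential Groups

**topcredit: An algorithm to identify TOP influential groups by CREDIT.** The algorithm maintains a distribution over groups. In each round it samples a campaign, estimates the credits, and increases the weights of groups with high credit.

Credits are estimated with the reverse walk of the linear threshold model [10]. The walk starts at a uniform individual $v_0$. From $v_k$ it selects $u$ with probability $w_{uv_k}$, and selects nobody with the remaining probability. It moves to $u$ if $u$ is unvisited, and otherwise stops. Algorithm 1 gives the details.

**Algorithm 1: topcredit**

```
input : network, groups M, levels q, l, accuracy ε in (0,1)
output: a set of l groups

1  η ← ε/2;  R ← ⌈l·n·ln(m)/η²⌉;  Q ← max_g |g|·q_g
2  ω_g ← 1 for every g in M
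3  for t = 1 … R
4      p_t ← ω / Σ_g ω_g
5      draw g_1, …, g_l independently from p_t
6      S_t ← {g_1, …, g_l};  S'_t ← {g_1, …, g_(l−1)}
       // Estimating credits
7      draw fresh thresholds and a reverse walk v_0, v_1, …
8      r_t(g) ← 0 for every g in M
9      foreach v_k on the walk and each group g containing v_k
10         r_t(g) += j_{g,S'_t}(V − {v_0, …, v_(k−1)}, v_k)
       // Updating weights
11     ω_g ← ω_g·(1 + η·r_t(g)/Q) for every g in M
12 return S_t for a uniformly random t, padded to l groups
```

**Corollary 1.** *On every network in which each individual belongs to at most $d$ groups, topcredit returns a set with expected final influence at least $\frac{1-\epsilon}{d+1}\,\mathrm{OPT}$.*

**Proof.** The walk begins with a given sequence of distinct individuals $v_0,\dots,v_k$ with probability $\frac1n\prod_{i=1}^kw_{v_iv_{i-1}}$. Unrolling (7) therefore shows that, given $S'_t$ and the earlier rounds, $r_t(g)$ has mean $\operatorname{credit}(g,S'_t)/n$. Also, $0\le r_t(g)\le|g|q_g\le Q$. Targeting $g$ creates $|g|q_g$ first adopters in expectation, so $Q\le\mathrm{OPT}$.

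We recall the multiplicative weights bound [2]. The logarithm of the final total weight is at most $\ln m+\frac\eta Q\sum_t\langle p_t,r_t\rangle$. For $s\in[0,1]$ we have $\ln(1+\eta s)\ge\eta(1-\eta)s$, so this logarithm is at least $\frac{\eta(1-\eta)}Q\sum_tr_t(g)$ for each $g$. Hence
$$\sum_t\langle p_t,r_t\rangle\ge(1-\eta)\sum_tr_t(g)-\frac{Q\ln m}\eta.\tag{11}$$

Let $\mathrm{ALG}=\frac1R\sum_t\mathbb EF(b^{S_t})$, which is a lower bound on the expected influence of the output. Given the earlier rounds, the $l$ draws in line 5 are independent and identically distributed. By symmetry and Lemma 4,
$$l\,n\,\mathbb E\langle p_t,r_t\rangle=l\,\mathbb E\operatorname{credit}(g_l,S'_t)\le\mathbb EF(b^{S_t}).$$
For an optimal set $T$, Theorem 3 and $S'_t\subseteq S_t$ give
$$n\sum_{g\in T}\mathbb E\,r_t(g)\ge\mathrm{OPT}-d\,\mathbb EF(b^{S_t}).$$
Sum (11) over the $l$ groups of $T$, multiply by $n/R$, and take expectations. By the choice of $R$,
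$$\mathrm{ALG}\ge(1-\eta)(\mathrm{OPT}-d\,\mathrm{ALG})-\eta\,\mathrm{OPT}.$$
Thus $(d+1)\,\mathrm{ALG}\ge(1-2\eta)\,\mathrm{OPT}$. ∎

**Theorem 4.** *Counting each arithmetic operation or random draw as one step, topcredit runs in time $O(d\,l\,n^2(n+|E|)\log m/\epsilon^2)$.*

**Proof.** Each round evaluates (8) at most $dn$ times. An evaluation simulates one cascade in $O(n+|E|)$ steps. Since $l\le m\le dn$, the remaining work of the round is also $O(dn(n+|E|))$. There are $O(l\,n\log m/\epsilon^2)$ rounds. ∎

### 5.4 Partly Persistent Thresholds

Susceptibility to advertising and susceptibility to friends may be related without being equal. Give each $v$ a pair $(\theta'_v,\theta_v)$ with uniform marginals and an arbitrary joint law, independently across individuals. Now $v$ adopts if $\theta'_v\le c_v$ or $\theta_v\le w_v(A)$. Define
$$\kappa_v(a,y)=\Pr[\theta'_v\le a,\ \theta_v>y].$$

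**Theorem 5.** *Suppose that the groups are disjoint, and that the threshold pairs can be sampled and the functions $\kappa_v$ evaluated in polynomial time. Then a randomized polynomial-time algorithm obtains at least $\frac{1-\epsilon}2\,\mathrm{OPT}$ in expectation.*

**Proof.** Here $a^S=b^S$. As in (6), given $Y=Y(H,z,c)$, individual $z$ adopts with probability $Y+\kappa_z(c_z,Y)$. So Lemma 3 holds with $J_c(H,z)=\mathbb E\,\kappa_z(c_z,Y)$.

Replace (8) by $j_{g,S}(H,z)=\kappa_z(q_g,Y(H,z,a^{S+g}))$ when $z\in g$ and $g\notin S$, and by 0 otherwise. This is at most $q_g$. Lemma 4 still holds, since at most one index contributes at each $z$ and its expected term is $J_{a^S}(H,z)$.

Consider the charge for $S\cup T$. The function $\kappa_z$ is nonincreasing in its second argument. At a member of a group of $S$, this charge is therefore at most $J_{a^S}$. At a member of $g\in T\setminus S$, it is at most $\mathbb Ej_{g,S}$. Elsewhere it is zero. Hence
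$$F(T)\le F(S\cup T)\le F(S)+\sum_{g\in T}\operatorname{credit}(g,S),$$
and the proof of Corollary 1 applies with $d=1$. ∎

By Theorem 2, the case $\theta'_v=\theta_v$ is already NP-hard within $2-\epsilon$. For disjoint groups, full persistence is therefore a hardest form of dependence.

## 6. CONCLUSION AND FUTURE WORK

Whether an unconvinced person keeps the same threshold changes the complexity of group targeting. With redrawn or lowered thresholds, greedy selection achieves the factor $e/(e-1)$ for any overlap. With persistent thresholds it has no constant guarantee, and the best polynomial-time factor for overlap $d$ is $d+1$, up to an arbitrarily small error, unless NP = RP.

Three questions remain. The run time of *topcredit* is polynomial but high, and a near-linear version would be needed for large networks. Our hard instances are directed, so networks with symmetric ties may admit a better factor. Finally, we do not know the best factor for overlapping groups when thresholds persist only in part.
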